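\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\bW}{\mathbf W}

\begin{document}
\title{Neural networks: how narrow is too narrow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks of a sufficiently large fixed width and depth $\ell$ approximate Lipschitz functions on $[0,1]$ with error of order $\ell^{-2}$, the limit given by entropy and VC dimension. We show that these quantities do not determine the rate. Networks of width two are dense in $C[0,1]$, have VC dimension of order $\ell^2$, and attain the rate $\ell^{-2}$ in every $L_p$, $p<\infty$. Yet their uniform rate is only $\ell^{-1}$, up to logarithms, however large the weights. Width three attains $\ell^{-2}$ uniformly. The estimate from below is a case of a theorem for arbitrary widths, in which layers of width two do not count towards the depth and a layer of width one resets the count.
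\end{abstract}

\section{Introduction}

A basic problem in neural network approximation is to decide which architectures have \emph{super convergence}, that is, approximate a compact class $\K$ at a better rate, in terms of the number $n$ of parameters, than the rate of its entropy numbers. Petrova and Wojtaszczyk \cite{PW} gave a necessary condition. If $\epsilon_n(\K)\gtrsim n^{-\alpha}$, then networks of width $W$, depth $\ell>1$ and parameters bounded by $w$ have error at least of order
\begin{equation}\label{pw}
[\,n\,\ell\,\log (W(w+1))\,]^{-\alpha}.
\end{equation}
Hence the depth has to grow. For ReLU networks, (\ref{pw}) leaves super convergence possible at every width $W\ge2$.

For sufficiently wide networks it does occur. This was discovered by Yarotsky \cite{Y2}, and the dependence on width and depth was then worked out in \cite{SYZ,S,Yang,N}. Width $11$ suffices on the line \cite[Theorem 8.11]{DHP}, and width $d+O(1)$ in dimension $d$ \cite{LC}. In all these results the rate is the one predicted by the entropy or the VC dimension of the network. One might therefore expect that every architecture which is dense and has full VC dimension attains the predicted rate.

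We show that this is false, and we find where super convergence begins. Let
$$
\U_d:=\{f:[0,1]^d\to[-1,1]:\ |f(x)-f(x')|\le\|x-x'\|_{\ell_\infty}\}.
$$
We write $\Sigma(W,\ell)$ for the outputs of ReLU networks of width $W$ and depth $\ell$, and $\Sigma^{\rm b}(\ell)$ for those whose $\ell$ hidden layers have widths $3,1,3,1,\ldots$. The parameters are not restricted, and $E(\K,\Sigma)_X$ is the worst error over $\K$ of best approximation from $\Sigma$.

\begin{theorem}\label{main}
Let $1\le p<\infty$. The error of approximation of $\U_1$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & VC dimension & error in $L_p[0,1]$ & error in $C[0,1]$\\ \hline
$\Sigma^{\rm b}(\ell)$ & $\ell^2$ & $\ell^{-1}$ & $\ell^{-1}$\\
$\Sigma(2,\ell)$ & $\ell^2$ & $\ell^{-2}$ & between $(\ell\log^2\ell)^{-1}$ and $\ell^{-1}$\\
$\Sigma(3,\ell)$ & $\ell^2$ & $\ell^{-2}$ & $\ell^{-2}$
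\end{tabular}
\end{center}
Moreover, $E(\U_d,\Sigma(d+2,\ell))_{C}\asymp\ell^{-2/d}$ for every $d\ge1$.
\end{theorem}

Thus the least width for uniform super convergence on the line is three, while the least width for density is two \cite{HS}. The key estimate from below holds for all widths. Let $k$ be the largest number of layers of width at least three in a stretch of consecutive layers containing no layer of width one. Theorem \ref{lower} shows that, for classes of increasing Lipschitz functions, a gain by more than a logarithmic factor requires $k\to\infty$. For bounded widths it replaces $\ell$ in (\ref{pw}) by $k+1$, up to logarithms, and Theorem \ref{between} shows that this is sharp. We also prove that networks of width two cannot approximate $x^2$ faster than $\ell^{-4}$.

Earlier methods do not give these estimates. The VC dimension \cite{GJ,BHLM} is the same in all rows of the table, and the number of linear pieces, used in \cite{Y1}, can be exponential in all of them. Estimates of order about $\ell^{-1}$ were known under additional restrictions: continuous selection of the parameters (see \cite{Y2}), or parameters taken from a small finite set \cite{Q}. Our approach is to study the \emph{inverse} of the network. A uniform approximant of an increasing function is essentially determined by any of its right inverses. Right inverses are injective, and under composition of injective maps of one variable the numbers of pieces add rather than multiply.

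In \S\ref{S2} we fix notation and recall the known results that we use. In \S\ref{S3} we describe rearrangements and inverses of narrow networks. The estimates from below are derived in \S\ref{S4}, and the constructions are given in \S\ref{S5}.

\section{Preliminaries}\label{S2}

Logarithms are to base $2$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ never depend on the architecture. The letter $C$ in an estimate denotes an absolute constant, not always the same one.

\subsection{Entropy numbers}
The entropy number $\epsilon_m(\K)_X$ is the infimum of the radii for which $2^m$ balls of $X$ cover $\K$. We will use the class
$$
\U^\uparrow:=\{f\in\U_1:\ f(0)=0,\ 1/2\le f'\le1\}.
$$
The functions with slope $1/2$ or $1$ on each of $m+1$ equal intervals show that $\epsilon_m(\U^\uparrow)_C\gtrsim m^{-1}$.

\subsection{Sign patterns and rearrangements}
By Warren's theorem, in the form given in \cite{GJ}, $r\ge1$ polynomials of degree at most $q\ge1$ in $n$ real variables have at most
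\begin{equation}\label{warren}
(Cqr)^n
\end{equation}
sign vectors in $\{-1,0,1\}^r$.

For $F\in C[0,1]$, let $F^*$ be the nondecreasing function on $[0,1]$ with the same distribution as $F$. If $f$ is nondecreasing, then
\begin{equation}\label{rearr}
\|f-F^*\|_{L_p}\le\|f-F\|_{L_p},\qquad 1\le p\le\infty.
\end{equation}
This is classical; see \cite{CFG}, where it is used to improve estimators of monotone functions.

\subsection{Neural networks}
Let $\sigma(t)=\max\{t,0\}$. A network with input dimension $W_0=d$ and widths $\bW=(W_1,\ldots,W_\ell)$ computes
$$
F=T_{\ell+1}\circ\cdots\circ T_1,
$$
where $T_t:\R^{W_{t-1}}\to\R^{W_t}$, $t\le\ell$, is an affine map followed by $\sigma$ in every coordinate, and $T_{\ell+1}:\R^{W_\ell}\to\R$ is affine. We put $h_0(x)=x$ and $h_t=T_t\circ h_{t-1}$. The vector of all parameters is $\theta\in\R^n$, the set of all outputs is $\Sigma(\bW)$, and $W:=\max_tW_t$. We set
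$$
E(\K,\Sigma)_X:=\sup_{f\in\K}\,\inf_{F\in\Sigma}\|f-F\|_X.
$$

A layer is \emph{thick} if its width is at least three. The layers of width one divide the other hidden layers into \emph{runs}, and $k$ is the largest number of thick layers in a run. In particular, $k=0$ for $\Sigma(2,\ell)$ and $k=1$ for $\Sigma^{\rm b}(\ell)$.

Two known estimates enter Theorem \ref{main}. The VC dimension of $\Sigma(\bW)$ is $\lesssim n^2$, see \cite{GJ}. For fixed $W$, $d$ and $1\le p\le\infty$, by \cite[Theorem 3]{S},
\begin{equation}\label{vc}
E(\U_d,\Sigma(W,\ell))_{L_p}\gtrsim\ell^{-2/d}.
\end{equation}

\section{Narrow NNs have simple inverses}\label{S3}

In this section and the next, $d=1$. A \emph{line} is a set $\{p+sq:s\in\R\}$, where $q=0$ is allowed. Define $L_0:=1$ and
$$
L_t:=\begin{cases}1,&W_t=1,\\ L_{t-1}+2,&W_t=2,\\ (W_t+1)L_{t-1},&W_t\ge3,\end{cases}
\qquad\qquad R:=\sum_{t=1}^{\ell}W_tL_{t-1}.
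$$
Note that $L_t\le(2\ell+1)(W+1)^k\le n^{k+1}$.

\begin{lemma}\label{lines}
The set $h_t([0,1])$ is covered by a family $\mathcal L_t$ of at most $L_t$ lines.
\end{lemma}
\noindent{\bf Proof:}
If $t=0$ or $W_t=1$, take $\mathcal L_t=\{\R\}$. If $W_t=2$, a point either has both preactivations nonnegative or is sent to a coordinate axis. So we take the two axes and the images of the lines of $\mathcal L_{t-1}$ under the affine part of $T_t$. If $W_t\ge3$, each line of $\mathcal L_{t-1}$ splits into at most $W_t+1$ intervals on which $T_t$ is affine, and we take one line for each of them.
\hfill$\Box$

\begin{theorem}\label{star}
If $F\in\Sigma(\bW)$, then $F^*$ is piecewise linear with at most $2R+3$ pieces.
\end{theorem}
\noindent{\bf Proof:}
Let $x\in(0,1)$ be a breakpoint of $F$, and let $t$ be the first index such that $h_t$ is not affine near $x$. Then $h_{t-1}$ is affine near $x$, and some preactivation of layer $t$ changes sign at $x$. Thus $h_{t-1}(x)$ is the unique point at which some line of $\mathcal L_{t-1}$ meets the zero set of that preactivation. There are at most $W_tL_{t-1}$ such points, and $h_{t-1}(x)$ determines $F(x)$.

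It follows that $F$ takes at most $R+2$ values at its breakpoints and at $0,1$. The range of each linear piece of $F$ either contains or misses the open gap between two consecutive such values. Hence the distribution function of $F$ is affine on each gap. So $F^*$ has one linear piece for each gap, and at most one constant piece for each of the values.
\hfill$\Box$
\medskip

For width two we have $R=2\ell^2$, and Theorem \ref{star} does not exclude super convergence. To exclude it, we show that a right inverse of $F$ carries little information.

Fix an integer $N\ge2$, and call the multiples of $1/N$ in $[-2,2]$ \emph{levels}. An \emph{$N$-record} of $F$ consists of
\begin{itemize}
\item the signs of $F(0)-y$ and $F(1)-y$ for all levels $y$;
\item for each level $y$ with $F(0)<y<F(1)$, the integer $\lfloor Nx_y\rfloor$, where $x_y\in[0,1]$ is some solution of $F(x_y)=y$.
\end{itemize}
A function may have many records, and we are free to choose one. Put
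\begin{equation}\label{D}
D:=n\log n\cdot\min\{(k+1)(k+\log n),\ kW+\log n\}.
\end{equation}

\begin{theorem}\label{records}
Let $\beta\ge1$ and $N\le n^\beta$. There is a set of at most $2^{C\beta D}$ records that contains an $N$-record of every $F\in\Sigma(\bW)$.
\end{theorem}
\noindent{\bf Proof:}
We successively refine a partition of the parameter space into classes, as in \cite{GJ,BMM}. As for parallel computations \cite{AM}, what matters is the number of refinements.

Let $X:=Nn^{k+1}$. A \emph{formula} on a class is a rational function of $\theta$ of degree at most $X^C$ whose denominator does not vanish on the class. In one \emph{round} we split each class according to the signs of at most $X^C$ formulas, which may depend on the class. By (\ref{warren}), a round multiplies the number of classes by at most $X^{Cn}$.

\smallskip
\emph{Step 1: the lines.} After $k$ rounds, all lines of Lemma \ref{lines} have on each class the form $p(\theta)+sq(\theta)$, with fixed polynomials of degree at most $\ell$. Indeed, layers of width one or two need no round. At a thick layer, the preactivations along a known line are $a_\nu+sb_\nu$. The signs of all $a_\nu$, $b_\nu$ and $a_\nu b_\mu-a_\mu b_\nu$ determine the activation patterns along this line, and hence the new lines. Every run starts from the line $\R$, so the $i$-th thick layers of all runs can be treated in the same round. We put $\mathcal L_{\ell+1}=\{\R\}$.

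\smallskip
\emph{Step 2: a path in each layer.} We split according to the activation patterns at $x=0$ and $x=1$, which costs a factor of at most $4^n$. Now $h_t(0)$ and $h_t(1)$ are given by formulas. One round fixes the first part of the record and the sign of $F(1)-F(0)$. Only classes with $F(0)<F(1)$ need further work. On them, $h_t(0)\ne h_t(1)$ for all $t$.

Let $V_t$ consist of $h_t(0)$, $h_t(1)$ and all points where two nonparallel, nondegenerate lines of $\mathcal L_t$ meet. For $u,v\in V_{t-1}$, the segment $[u,v]$ splits into at most $W+1$ parts on which $T_t$ is affine. Call the images of these parts \emph{links}, and let $Z_t$ be the set of endpoints of all links. A bounded number of rounds achieves the following for all $t$ at once.
\begin{itemize}
\item[(a)] The points of $V_t$ are given by formulas. For this we test the relevant minors and use Cramer's rule.
\item[(b)] The endpoints of the parts of each $[u,v]$, and of their links, are given by formulas. For this we order the zeros of the preactivations on $[u,v]$.
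\item[(c)] The signs of all coordinate differences between points of $V_t\cup Z_t$ are fixed, and so is the set of collinear triples. In particular, equality and betweenness among these points are fixed.
\end{itemize}

We claim that there are simple polygonal paths $P_t$ from $h_t(0)$ to $h_t(1)$, each given throughout the class by one list of vertices from $V_t$, such that
$$
P_0=[0,1],\qquad P_t\subset T_t(P_{t-1}),\quad t=1,\ldots,\ell+1.
$$
Suppose that $P_{t-1}$ has been chosen, and fix one $\theta$ in the class. The set $T_t(P_{t-1})$ is a connected finite union of links, so it contains a simple polygonal path from $h_t(0)$ to $h_t(1)$. This path lies in $h_t([0,1])$. Its edges therefore lie on lines of $\mathcal L_t$, and its corners belong to $V_t$.

The same list of vertices works for every $\theta$ in the class. An edge is covered by given links exactly when it is covered by those of them that are collinear with it, and this is decided by (c). Once the edges are covered, they lie on lines of $\mathcal L_t$. Any crossing or overlap of two edges is then witnessed by a point of $V_t$, so simplicity is also decided by (c). This proves the claim, and no further round was used.

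\smallskip
\emph{Step 3: inverting one layer.} Parametrize $P_t$ by a one-to-one map $\pi_t:\Delta_t\to P_t$, where $\Delta_t$ is an interval starting at $0$, and consecutive unit intervals go affinely onto the edges. Cut the edges of $P_t$ at the points of $Z_t$. Each resulting piece lies in a single nondegenerate link coming from an edge of $P_{t-1}$, and on this link $T_t$ has an affine right inverse. We obtain a map $\varphi_t:\Delta_t\to\Delta_{t-1}$, in general discontinuous, with
\begin{equation}\label{section}
T_t\circ\pi_{t-1}\circ\varphi_t=\pi_t.
\end{equation}
Since $\pi_t$ is injective, so is $\varphi_t$.

By a \emph{description} of such a map we mean formulas for an ordered list of cut points (including the ends of the domain), for its values at these points, and for its affine coefficients between them. By (a)--(c), each $\varphi_t$ has one description valid on the whole class, with at most $X^C$ cut points.

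\smallskip
\emph{Step 4: composing the inverses.} Let $\psi,\chi$ be injective maps with descriptions and with sets of cut points $B_\psi,B_\chi$. The cut points of $\psi\circ\chi$ can be taken to be $B_\chi\cup\chi^{-1}(B_\psi)$. Since $\chi$ is injective, there are at most
$$
\#B_\chi+\#B_\psi
$$
of them. One round compares the values and one-sided limits of $\chi$ at its cut points with the points of $B_\psi$. This gives a description of $\psi\circ\chi$, with degrees larger by at most a constant factor.

We compose $\varphi_1,\ldots,\varphi_{\ell+1}$ in adjacent pairs, treating all pairs in the same round, and repeat. After $\lceil\log(\ell+1)\rceil$ rounds we have a description of $\varphi:=\varphi_1\circ\cdots\circ\varphi_{\ell+1}$. The total number of cut points never increases, and the degrees grow by a factor of at most $(\ell+1)^C$. So all these rounds are admissible. By (\ref{section}),
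$$
F(\varphi(s))=F(0)+s(F(1)-F(0)),\qquad 0\le s\le1.
$$
For a level $y$ between $F(0)$ and $F(1)$, let $s_y$ be the corresponding value of $s$ and take $x_y=\varphi(s_y)$. One round locates all $s_y$ among the cut points, and another fixes all $\lfloor Nx_y\rfloor$. Each class now has a single record.

We have used $C(k+\log n)$ rounds. The logarithm of the number of classes is therefore at most $Cn(k+\log n)\log X$, which gives the first term of the minimum in (\ref{D}). For the second term, we replace Step 1 by keeping, at each thick layer, the images of every line under all $2^{W_t}$ activation patterns. This needs no round and gives at most $n2^{kW}$ lines. The rest of the proof takes $C\log n$ rounds with $X=Nn2^{kW}$.
\hfill$\Box$

\section{Estimates from below for neural network approximation}\label{S4}

\begin{theorem}\label{lowerp}
For every $\bW$ and $1\le p\le\infty$,
$$
E(\U^\uparrow,\Sigma(\bW))_{L_p}\gtrsim R^{-1},\qquad
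\inf_{F\in\Sigma(\bW)}\|x^2-F\|_{L_p}\gtrsim R^{-2}.
$$
Here $R\le4\ell$ for $\Sigma^{\rm b}(\ell)$ and $R=2\ell^2$ for $\Sigma(2,\ell)$.
\end{theorem}
\noindent{\bf Proof:}
By (\ref{rearr}) and Theorem \ref{star}, it suffices to estimate the $L_1$ distance to a piecewise linear $g$ with at most $r=2R+3$ pieces. Split $[0,1]$ into $2r$ equal intervals, and let $f\in\U^\uparrow$ have slope $1/2$ on the first half of each and slope $1$ on the second. The function $g$ is affine on at least $r$ of these intervals, and each of them contributes $\gtrsim r^{-2}$ to $\|f-g\|_{L_1}$. For $x^2$, a piece of length $h$ contributes $\gtrsim h^3$, and $\sum h^3\ge r^{-2}$.
\hfill$\Box$

\begin{theorem}\label{lower}
Let $\K\subset\U_1$ consist of nondecreasing functions, and suppose that $\epsilon_m(\K)_C\gtrsim m^{-\alpha}$, $m\in\mathbb N$, for some $\alpha>0$. Then for every $\bW$, with $D$ as in {\rm(\ref{D})},
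$$
E(\K,\Sigma(\bW))_C\gtrsim D^{-\alpha}.
$$
In particular, $E(\K,\Sigma(\bW))_C\gtrsim(n\log^2n)^{-\alpha}$ if $k$ is bounded, whatever the depth.
\end{theorem}
\noindent{\bf Proof:}
Denote the error by $E$. Let $N=n^\beta$ with $\beta\in\mathbb N$, and let $\delta:=\min\{1,E+1/N\}$. For each $f\in\K$ choose $F\in\Sigma(\bW)$ with $\|f-F\|_C\le\delta$, together with a record of $F$ from Theorem \ref{records}. Note that $|F|\le2$.

Suppose that $(f,F)$ and $(\tilde f,\tilde F)$ receive the same record. Fix $x$, and let $y$ be the least multiple of $1/N$ greater than $f(x)+\delta$. Then $y>F(0)$. If $y<F(1)$, we have $f(x_y)\ge y-\delta>f(x)$, and so $x<x_y$. Since $|x_y-\tilde x_y|\le1/N$,
$$
\tilde f(x)\le\tilde f(x_y)\le\tilde f(\tilde x_y)+1/N\le y+\delta+1/N.
$$
If $y\ge F(1)$, then $\tilde f(x)\le\tilde F(1)+\delta\le y+\delta+1/N$ as well. By symmetry, $\|f-\tilde f\|_C\le2\delta+2/N$. Therefore
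$$
\epsilon_m(\K)_C\le2E+4n^{-\beta},\qquad m=\lceil C\beta D\rceil.
$$
Since $n\ge4$ and $D$ is bounded by a fixed power of $n$, we can choose $\beta$, depending only on $\K$ and $\alpha$, so that $4n^{-\beta}\le\epsilon_m(\K)_C/2$.
\hfill$\Box$

\begin{remark}
For $s\ge1$, the unit ball of the H\"older space $C^s[0,1]$ contains a small ball around a positive multiple of $x$. Theorem \ref{lower} applies to it with $\alpha=s$. So the uniform error of $\Sigma(2,\ell)$ on the unit ball of $C^s$ is $\gtrsim\max\{(\ell\log^2\ell)^{-s},\ell^{-4}\}$.
\end{remark}

\section{Estimates from above for neural network approximation}\label{S5}

On a bounded set, a neuron with a large bias passes on an affine function up to a known constant. We use this to carry values through layers and to pad the depth. Affine maps between layers cost nothing. Throughout, $I:=[-1/3,1/3]$.

\subsection{Walks and their codes}
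An \emph{$\varepsilon$-walk} is a sequence with $c_{J+1}-c_J=\pm\varepsilon$. If $|v_{J+1}-v_J|\le\varepsilon$ for all $J$, there is an $\varepsilon$-walk with $|c_J-v_J|\le\varepsilon$: start at $v_0$ and always step towards the next value.

We store a walk $(c_J)_{0\le J<m^2}$ by a variant of bit extraction \cite{BMM,Y2}. Write $J=im+j$ with $0\le i,j<m$. Let $b_{it}=1$ if $t\le m-2$ and $c_{im+t+1}>c_{im+t}$, and let $b_{it}=0$ otherwise. Put
$$
\Theta_i:=\sum_{t=0}^{m-1}b_{it}4^t,\qquad U_j:=2\sum_{0\le t<j}4^t,\qquad e(0)=e(1):=0,\quad e(2):=-\varepsilon,\quad e(3):=\varepsilon.
$$
The base $4$ digits $g_t$ of $\Theta_i+U_j$ are $b_{it}+2$ for $t<j$ and $b_{it}$ for $t\ge j$. Hence
\begin{equation}\label{code}
\sum_{t\ge t_0}e(g_t)=c_J-c_{im+\min\{t_0,j\}}.
\end{equation}

\subsection{Bottlenecks and width two}
A \emph{clip} is a map of the plane which reads $(u,y)\mapsto(u,\sigma(y))$ in some affine coordinates. It is realized by one layer of width two. Part (i) of the next lemma uses the max-min strings of \cite{HS}, and part (ii) uses the crimps of one-dimensional paper folding \cite{A}.

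\begin{lemma}\label{zig}
Let $g$ be continuous and piecewise linear, with $r$ pieces, on a compact interval.
\begin{itemize}
\item[{\rm(i)}] If $g$ has only two different slopes, then $x\mapsto(x,g(x))$ is an affine map followed by $r-1$ clips.
\item[{\rm(ii)}] If the slopes are $\pm1$, then $g$ is a composition of at most $r$ continuous piecewise linear maps, each with at most two breakpoints.
\end{itemize}
\end{lemma}
\noindent{\bf Proof:}
(i) Let $g^{(t)}$ agree with $g$ on its first $t$ pieces and continue affinely, and let $l$ be the affine function of the next piece. If $l$ has the larger slope, it lies below $g^{(t)}$ to the left of the breakpoint and above it to the right, so $g^{(t+1)}=\max\{g^{(t)},l\}$. Otherwise $g^{(t+1)}=\min\{g^{(t)},l\}$. Both operations are clips.

(ii) Let $r\ge2$, and let $[a,b]$ be a shortest maximal linear piece. Let $\phi$ be continuous with slope $-1$ on $[a,b]$ and slope $1$ elsewhere. The adjacent pieces have length at least $b-a$, so points identified by $\phi$ have the same value of $g$. Thus $g=\tilde g\circ\phi$. The function $\tilde g$ has slopes $\pm1$, and $[a,b]$ and its neighbors give a single piece of it. We conclude by induction.
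\hfill$\Box$
\medskip

A \emph{jump} is a continuous map of $\R$ that is the identity on $(-\infty,a]$, affine on $[a,b]$, and a translation on $[b,\infty)$. It is realized by two layers of width two, by Lemma \ref{zig}(i). Like any map with two breakpoints, it is also realized by two layers of widths $3,1$.

\begin{lemma}\label{scalar}
For every walk $(c_J)_{0\le J<m^2}$, some composition of affine maps and $O(m)$ jumps sends each $J$ to $c_J$.
\end{lemma}
\noindent{\bf Proof:}
With $r$ jumps we can translate $r$ disjoint compact intervals by prescribed amounts. Indeed, going from right to left, move each interval by its amount minus $\Lambda$, where $\Lambda$ is so large that it lands to the left of all the original intervals. At the end add $\Lambda$.

Let $\eta=4^{-m-1}$, and choose $\gamma>0$ with $9\gamma\max|c_J|\le1$. Translating the intervals $[im,im+m-1]$, send $J$ to $j+\eta(\Theta_i+\gamma c_{im})\in j+I$. Then translate each $j+I$ by $\eta U_j-j$ and divide by $\eta$. This gives $\Theta_i+U_j+\gamma c_{im}$.

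For $t=m-1,\ldots,0$, translate the four intervals $[g4^t,(g+1)4^t-1]+I$, $g=0,1,2,3$, by $\gamma e(g)-g4^t$. By (\ref{code}), the accumulated multiple of $\gamma$ stays in $I$. So each stage removes the digit $g_t$, and the result is $\gamma c_J$.
\hfill$\Box$

\begin{theorem}\label{narrow}
Both $\Sigma^{\rm b}(\ell)$ and $\Sigma(2,\ell)$ have VC dimension $\gtrsim\ell^2$ and approximate $\U_1$ uniformly with error $\lesssim\ell^{-1}$. For $1\le p<\infty$, we have $E(\U_1,\Sigma(2,\ell))_{L_p}\lesssim\ell^{-2}$.
\end{theorem}
\noindent{\bf Proof:}
For the VC dimension, apply Lemma \ref{scalar} to the walks that vanish at all even indices. They have arbitrary signs at the odd ones. For the uniform estimate, approximate the values $f(J/r)$ by a $(1/r)$-walk. Its linear interpolant has slopes $\pm1$ and is within $2/r$ of $f$, and Lemma \ref{zig} applies.

For the $L_p$ estimate, let $z=m^2x$ and $0<\delta<1$. We first compute $J$ for $z\in[J,J+1-\delta]$. Let $g$ equal $im$ on each interval $[im,(i+1)m-\delta]$ and have slope $m/\delta$ elsewhere. By Lemma \ref{zig}(i), $O(m)$ clips produce $(u,y)=(g(z),z-g(z))$. For $q=m-1,\ldots,1$ apply the two clips
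$$
(u,y)\mapsto(u,\min\{y,q\}),\qquad (u,y)\mapsto(u,y)+\sigma(y-q+\delta)\,(1/\delta,-1).
$$
Together they add $1$ to $u$ and set $y=q-\delta$ if $y\ge q$, and they do nothing if $y\le q-\delta$. So for $z\in[J,J+1-\delta]$ we end with $u=im+j=J$.

Now apply Lemma \ref{scalar} to an $m^{-2}$-walk approximating the values $f(J/m^2)$, and truncate the output to $[-1,1]$. The depth is $O(m)$, and the $L_p$ error is at most $2m^{-2}+2\delta^{1/p}$. It remains to take $\delta$ small.
\hfill$\Box$

\subsection{Width $d+2$}
The last construction has no control on a small set, and by Theorem \ref{lower} this cannot be repaired at width two. With one more neuron we can perform the decoding by a homeomorphism, and then undo it. All exceptional points return to where they started. This combines Bennett's uncomputation \cite{B}, the storage of two stacks of digits in the plane \cite{M}, and a commutator, in the spirit of \cite{BC}.

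We work with states $z=(x_1,\ldots,x_d,y)\in\R^{d+1}$. A \emph{step} is a map $z\mapsto z+\sigma(a\cdot z+b)v$, as in \cite{LJ}. On bounded sets it is realized by one layer of width $d+2$. The \emph{cost} of a composition of steps and affine maps is its number of steps. The following homeomorphisms, and their inverses, have cost at most $r$:
\begin{itemize}
\item a \emph{shear}, which adds to one coordinate a continuous piecewise linear function, with $r$ breakpoints, of another coordinate;
\item an increasing piecewise linear bijection, with $r$ breakpoints, of one coordinate. (It is a composition of $r$ such maps with one breakpoint.)
\end{itemize}

\begin{lemma}\label{planar}
Let $(c_J)_{0\le J<m^2}$ be a walk with $|c_J|\le1/40$. There is a homeomorphism $H$ of the $(u,y)$-plane such that $H$ and $H^{-1}$ have cost $O(m)$ and
$$
H(J+\xi,y)=(j+\xi,\ i+y-c_J),\qquad J=im+j,\quad \xi\in I,\quad |y|\le1/4.
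$$
\end{lemma}
\noindent{\bf Proof:}
At every stage, each coordinate of the points in question is an integer plus a remainder in $I$. The function used in each shear is constant on the relevant integer translates of $I$.

First add $i-c_{im}$ to $y$, as a function of $u$. Then subtract $im$ from $u$, as a function of $y$. These shears cost $O(m)$ and give $(j+\xi,i+y-c_{im})$.

Next we define a homeomorphism $G_e$. Apply to $u$ an increasing bijection that translates each $j+I$ to $U_j+I$. Add $\Theta_i$ to $u$, as a function of $y$. Then, for $t=m-1,\ldots,0$, put $Y_t:=m4^{m-1-t}$ and apply two shears:
$$
\text{add }\ g_tY_t-e(g_t)\ \text{ to } y,\qquad\text{then subtract }\ g_t4^t\ \text{ from }u.
$$
Before this stage, the integer in $u$ lies in $[0,4^{t+1})$ and has leading digit $g_t$, and the integer in $y$ lies in $[0,Y_t)$. So the first shear reads $g_t$ from $u$ and the second reads it from $y$, each with six breakpoints. By (\ref{code}), the remainder in $y$ never exceeds $1/4+3/40<1/3$ in absolute value, and it ends as $y-c_J$.

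Let $G_0$ be the same map with $e$ replaced by $0$. It translates the square $(j+I)\times(i+I)$ onto the square that contains our final point. Applying $G_0^{-1}$ after $G_e$ therefore gives $(j+\xi,i+y-c_J)$.
\hfill$\Box$

\begin{theorem}\label{wide}
For every $d\ge1$, we have $E(\U_d,\Sigma(d+2,\ell))_C\lesssim\ell^{-2/d}$.
\end{theorem}
\noindent{\bf Proof:}
Let $M\in\mathbb N$, $\varepsilon:=1/(80M)$ and $m:=\lceil(2M)^{d/2}\rceil$. Extend $f\in\U_d$ to $\R^d$ with the same bounds and put $v(x):=f(x/M)/80$. We approximate $v$ on $[0,M]^d$ within $4\varepsilon$ at cost $O(m)$, which proves the theorem.

\smallskip
\emph{Step 1: a localized maximum.} Let $\Psi$ be the increasing bijection of $\R$ which is the identity outside the intervals $(i-1/5,i)$, $0\le i<m$, is affine on each $[i-1/5,i-1/10]$, and satisfies $\Psi(i+\eta)=i+\varepsilon\eta$ for $-1/10\le\eta\le0$. For $0\le a\le\varepsilon$, let
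$$
p_a(y):=\Psi^{-1}(\Psi(y)+a)-a.
$$
Then $p_0$ is the identity, and $p_a(y)=y$ outside the intervals $(i-1/5-\varepsilon,i)$. For $-1/10\le\eta\le0$, the number $p_a(i+\eta)-i$ equals $\eta+a/\varepsilon-a$ if $\varepsilon\eta+a\le0$, and equals $\varepsilon\eta$ otherwise. Hence
\begin{equation}\label{pa}
i+\eta\le p_a(i+\eta)\le i,\qquad p_\varepsilon(i+\eta)\ge i-\varepsilon.
\end{equation}

Let $\tau:\R\to[0,1]$ be continuous and piecewise linear with $O(m)$ breakpoints, equal to $1$ within distance $1/4$ of $\{0,\ldots,m-1\}$ and to $0$ at distance at least $1/3$ from this set. Define
$$
S(x):=\sum_{\nu=1}^d\tau(x_\nu)-d+1,\qquad \omega(x):=\varepsilon\sigma(S(x)),\qquad \Pi(x,y):=(x,p_{\omega(x)}(y)).
$$
If $d=1$, the maps $y\mapsto y\pm\omega(x)$ are shears, and $\Pi$ has cost $O(m)$. If $d\ge2$, add $S(x)/\kappa$ to $y$, apply the step $y\mapsto y\pm\varepsilon\kappa\sigma(y)$, and subtract $S(x)/\kappa$. The result is $y\pm\varepsilon\sigma(S(x)+\kappa y)$. Letting $\kappa\downarrow0$, we see that $\Pi$ is a locally uniform limit of maps of cost $O(m)$.

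\smallskip
\emph{Step 2: conjugation.} Let $H$ be as in Lemma \ref{planar}, acting on $(x_1,y)$, and put $G:=H^{-1}\circ\Pi\circ H$. Consider a state with $|y|\le1/40$.

Suppose that $x_1$ lies in none of the intervals $J+I$, $0\le J<m^2$. The images under $H$ of the rectangles $(J+I)\times[-1/4,1/4]$ cover all the rectangles $(j+I)\times(i-1/5-\varepsilon,i)$, and outside the latter $\Pi$ is the identity. Since $H$ is injective, it does not send our state there. So $G$ fixes the state. It also fixes the state if $\tau(x_\nu)=0$ for some $\nu\ge2$.

Suppose that $x_1=J+\xi$ with $\xi\in I$. Since $|y-c_J|\le1/20$, Lemma \ref{planar} and (\ref{pa}) give $G(x,y)=(x,y')$, where
\begin{equation}\label{G}
y\le y'\le\max\{y,c_J\},\qquad\text{and}\qquad y'\ge c_J-\varepsilon\ \text{ if }|\xi|\le1/4\text{ and }\tau(x_\nu)=1\text{ for all }\nu\ge2.
\end{equation}

\smallskip
\emph{Step 3: the passes.} Fix a shift $s\in\{0,1/2\}^d$. Give $q\in\{0,\ldots,M\}^d$ the index $J(q):=\sum_\nu(2M)^{\nu-1}q_\nu<m^2$. If $q$ and $q'$ differ in a coordinate other than the first, then $|J(q)-J(q')|\ge M$. So the function $J(q)\mapsto v(q+s)$ is $\varepsilon$-Lipschitz and bounded by $1/80$. Extend it to all indices with the same bounds, and approximate it by an $\varepsilon$-walk. Then $|c_J|\le1/40$, and
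\begin{equation}\label{close}
|c_{J(q)}-v(x)|\le2\varepsilon,\qquad x\in q+s+I^d.
\end{equation}

The \emph{pass} for $s$ subtracts $s$ from $x$, adds $\sum_{\nu\ge2}(2M)^{\nu-1}\rho(x_\nu)$ to $x_1$, applies $G$, and undoes the first two operations. Here $\rho$ is piecewise linear and equals $r$ on $r+I$ for $r=0,\ldots,M$. It is needed only when $d\ge2$, and then $M<m$, so these shears cost $O(m)$. By Step 2, for $x\in[0,M]^d$ and $|y|\le1/40$ the pass keeps $x$. It changes $y$ only if $x$ lies in a cube $q+s+I^d$, and then (\ref{G}) holds with $J=J(q)$.

Start from $(x,-1/40)$ and perform all $2^d$ passes. By (\ref{G}) and (\ref{close}), $y$ never decreases and never exceeds $\min\{1/40,v(x)+2\varepsilon\}$. For at least one shift, $x$ is within $1/4$ of a point $q+s$ in every coordinate, and after that pass $y\ge v(x)-3\varepsilon$. Finally, all maps involved are continuous. Replacing $\Pi$ by a close enough approximation from Step 1 therefore adds at most $\varepsilon$ to the error.
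\hfill$\Box$
\medskip

\noindent{\bf Proof of Theorem \ref{main}:}
The estimates from above are Theorems \ref{narrow} and \ref{wide}. The estimates from below in the first two rows are Theorem \ref{lowerp}, and Theorem \ref{lower} with $\K=\U^\uparrow$. The remaining ones are (\ref{vc}). The VC dimensions follow from Theorem \ref{narrow} and \cite{GJ}.
\hfill$\Box$

\subsection{The rates in between}
We finish by showing that, for bounded widths, the dependence on $k$ in Theorem \ref{lower} is sharp up to logarithms. In particular, every exponent between $1$ and $2$ occurs.

\begin{theorem}\label{between}
Let $\bW$ consist of $r$ copies of the block $(3,\ldots,3,1)$ with $k$ threes, so that $\ell=r(k+1)$. If $k$ exceeds an absolute constant, then
$$
[\,\ell\,(k+\log\ell)\log\ell\,]^{-1}\lesssim E(\U^\uparrow,\Sigma(\bW))_C\lesssim(\ell k)^{-1}.
$$
\end{theorem}
\noindent{\bf Proof:}
The first inequality is Theorem \ref{lower}. For the second, let $f\in\U^\uparrow$, $a_j:=f((j-1)/r)$ and $Q_j:=[a_j,a_j+1/r]$. Let $f_j$ be the continuous map which is the identity to the left of $Q_j$, sends $a_j+t$ to $f((j-1)/r+t)$ for $0\le t\le1/r$, and has slope one to the right of $Q_j$. Then $f=f_r\circ\cdots\circ f_1$.

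Write $f_j=l_j+e_j$, where $l_j$ agrees with $f_j$ outside $Q_j$ and is affine on $Q_j$. The function $e_j$ is $(1/2)$-Lipschitz, and $|e_j|\le w_j:=\frac12\,{\rm dist}(\cdot,\R\setminus Q_j)$. For $d=1$, the construction in Theorem \ref{wide} keeps $x$ exactly, for every real $x$. Rescaled to $Q_j$, it produces at cost at most $k/2$ a state $(x,y)$ with $|y-e_j(x)|\lesssim1/(rk^2)$ on $Q_j$. A bounded number of further steps truncates $y$ to $[-w_j(x),w_j(x)]$, which does not increase the error, and adds $l_j(x)$.

The block obtained in this way agrees with $f_j$ outside the interior of $Q_j$. It maps $Q_j$ into $f_j(Q_j)$, because $l_j$ has slope at least $1/2$. Hence an input in $[(j-1)/r,j/r]$ is treated exactly by all blocks except the $j$-th, and the later blocks leave its value unchanged. The error is $\lesssim1/(rk^2)\asymp1/(\ell k)$.
\hfill$\Box$

\begin{remark}
We have not determined the power of the logarithm in the uniform rate for width two. Our new estimates from below are univariate and use increasing functions. They do not give the corresponding statement for H\"older exponents below one, and they say nothing about width $d+1$ when $d\ge2$. They hold under any bound on the parameters, whereas the constructions of this section use large parameters.
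\end{remark}

\end{document}
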